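# Stability Limits of the Beta Risk Law for Projective Boundaries and the Cost of Profile-Based Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper projective boundary scheme whose boundary always has size $s$ has a beta-distributed violation risk. We study what remains of this law when the size equals $s$ with probability at least $1-\delta$ at every sample size $n\ge s$. The worst-case Kolmogorov distance from the beta law, over all $s$ and all sample sizes $N\ge 2s+1$, has exact order $1/\sqrt{\log(1/\delta)}$. For fixed $s\ge5$, the best Hölder exponent that is uniform in $N$ lies between $1/(4s+50)$ and $4/s$. The lower bounds come from an explicit cyclic scheme that, for large $N$, violates the beta certificate. Consequently, a certificate based only on $R$ simulated boundary sizes wastes, in the worst case over $s$ and $N$, a fraction of order at least $1/\sqrt{\log R}$ of its error budget. We also show that an almost surely fixed boundary size at one sample size $N\ge2s+1$ forces the exact beta law, and that this threshold is optimal. For ordered schemes, which include nondegenerate scenario programs with a fixed preference order, the distance is at most $5\sqrt\delta$.

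**Keywords:** scenario optimization; distribution-free certification; complexity profile; stability; stopping set.

**Mathematics Subject Classification (2020):** Primary 90C15, 62G15; Secondary 60E10, 05D05.

## 1 Introduction

This paper concerns the accuracy with which boundary sizes determine the risk of a data-driven decision. Let $V_N$ be the probability that a decision computed from $N$ observations rejects a new one, and let $K_N$ be the number of observations that determine the decision. For fully supported convex scenario programs, $K_N$ is a constant $s$ and $V_N\sim\mathrm{Beta}(s,N-s+1)$; see [3]. Bounds for random $K_N$ are developed in [4].

Calafiore [1] extends the beta law to all proper projective boundary schemes of fixed size. More generally, he shows that the complexity profile $p_n(k)=\mathbb P\{K_n=k\}$ determines the conditional law of the risk. He proposes to estimate the profile by simulation, and asks for tighter structural constraints on profiles and for certificates from finitely many moments.

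An estimated profile is only approximate, so this program depends on a stability question. Suppose that
$$
p_n(s)\ge1-\delta\qquad\text{for every }n\ge s. \tag{1}
$$
Let $\Delta_s(\delta)$ be the supremum, over such schemes and over $N\ge2s+1$, of the Kolmogorov distance between the law of $V_N$ given $K_N=s$ and the beta law. One might expect a distance of order $\delta$. We prove instead that, for $0<\delta\le1/2$,
$$
\frac{c}{\sqrt{\log(1/\delta)}}\le\sup_{s\ge1}\Delta_s(\delta)\le\frac{C}{\sqrt{\log(1/\delta)}}, \tag{2}
$$
and that, for $5\le s\le\log(1/\delta)$,
$$
\frac{c\,\delta^{4/s}}{\sqrt s}\le\Delta_s(\delta)\le\frac{C\,\delta^{1/(4s+50)}}{\sqrt s}. \tag{3}
$$
Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. In particular, the boundary size can differ from $s$ with probability only $e^{-s}$ while the risk law moves by order $s^{-1/2}$.

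These bounds and their proofs have three consequences. First, they limit every certificate computed from independently simulated boundary sizes, including that of [1, Section 6.1]. Second, they give a new constraint on profiles: $\mathbb P\{K_n\ne s\}/\binom n{2s+1}$ is nonincreasing for $n\ge2s+1$. The fixed-size hypothesis of [1, Corollary 4.5] can therefore be checked at one sample size. Third, the upper bound in (3) does not follow from the moment constraints used in [1], which imply no Hölder bound at all.

The closest later work is [2]. It determines sharp risk bounds at the observed complexity for ordered rules, and gives a cyclic projective rule for which they fail. The question here is different, since (1) prescribes the whole profile up to $\delta$. Logarithmic rates are familiar from deconvolution [13], and the analytic part of our upper bound is of a classical kind. The difficulty in the lower bound is that a perturbed moment sequence need not belong to any scheme.

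Several ideas come from elsewhere. We describe schemes by stopping sets [8]; stopping sets that cannot be explored sequentially appear in [7]. The cyclic construction was suggested by pseudo unique sink orientations [9] and by the cyclic set-pair systems of [10]. The tournament count in Lemma 4.1 is familiar from weakly cross-intersecting set pairs [11]. The partition of subsamples by their bases, and the count of bases by their number of violators, come from the theory of LP-type problems and violator spaces [5, 6]. Finite populations are also used in [2].

Section 3 constructs the example, Section 4 proves the profile constraint, and Section 5 gives the upper bounds. Section 6 treats simulated certificates. The longest proof is deferred to Appendix A.

## 2 Setup

A decision rule assigns an acceptance set $\Gamma(T)$ to each data set $T=(z_1,\dots,z_n)$, $n\ge0$. A boundary map selects a subset of its indices. Both maps are measurable and respect permutations. When $T$ is fixed and $I\subseteq[n]$, we write $B(I)\subseteq I$ for the boundary of the subcollection $T_I$.

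**Definition 2.1 (Proper projective boundary scheme [1]).** The pair $(\Gamma,B)$ is a *scheme* if, for every $T$ and all $I\subseteq A\subseteq[n]$:

- (E) $z_j\in\Gamma(T_I)$ for all $j\in A\setminus I$ if and only if $B(A)\subseteq I$;
- (P) if $B(A)\subseteq I$, then $B(I)=B(A)$.

For an i.i.d. sample $S_n$ with law $P$, let $K_n$ be the boundary size and put $V_n=1-P(\Gamma(S_n))$. Theorem 4.1 of [1] states that, for $N\ge s\ge1$ and $M\ge0$,
$$
\mathbb E\big[(1-V_N)^M\mathbf 1_{\{K_N=s\}}\big]=p_{N+M}(s)\,\frac{\binom Ns}{\binom{N+M}s}. \tag{4}
$$

Let $f$ and $\overline F$ be the density and upper tail of $\mathrm{Beta}(s,N-s+1)$, and define $q_\beta$ by $\overline F(q_\beta)=\beta$. This is the risk law of the *order-statistic scheme*, which has uniform observations on $(0,1]$ and rejects everything up to the $s$-th smallest one. It rejects everything if $n<s$. The distance of interest is
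$$
D_N=\sup_\varepsilon\big|\mathbb P\{V_N>\varepsilon\mid K_N=s\}-\overline F(\varepsilon)\big|.
$$

We use some standard facts for $N\ge2s$. The density $f$ is log-concave, with variance between $s/(8N^2)$ and $s/N^2$. For a log-concave density, the product of the maximum and the standard deviation lies in $[12^{-1/2},1]$. Hence
$$
N/\sqrt{12s}\le\|f\|_\infty\le3N/\sqrt s. \tag{5}
$$
The mode $(s-1)/(N-1)$ is at most the median [16], and the hazard rate $f/\overline F$ is nondecreasing. Thus, for $\beta\le1/2$, the density is nonincreasing on $[q_\beta,1]$, and
$$
q_\beta\ge\frac{s-1}{N-1},\qquad f(q_\beta)\ge\beta\|f\|_\infty. \tag{6}
$$

Our examples have uniform observations on $(0,1]$. A *stopping set* is a measurable map $T\mapsto Q(T)\subseteq(0,1]$ such that $Q(T')=Q(T)$ whenever $T'$ and $T$ have the same points in $Q(T)$, counted with multiplicity.

**Lemma 2.2 (Padded stopping sets).** Let $Q_0$ be a stopping set. Put $Q(T)=Q_0(T)\cup(0,x]$, where $x\ge0$ is the least number for which this set contains at least $s$ data points, and $x=1$ if $n<s$. Accept the complement of $Q(T)$, and take as boundary the data points in $Q(T)$. This defines a scheme. For distinct data points and $n\ge s$, its boundary size is $\max\{s,|T\cap Q_0(T)|\}$. For $n<s$, the size is $n$.

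*Proof.* The data in $Q(T)$ determine $Q_0(T)$ and then $x$, so $Q$ is a stopping set. The left side of (E) says that $T_A$ and $T_I$ agree on $Q(T_I)$. The right side says that they agree on $Q(T_A)$. Either condition gives $Q(T_A)=Q(T_I)$, which proves (E) and (P). The sizes follow from the choice of $x$. ∎

The padding step is a variant of that in [1, Appendix A].

## 3 A Nearly Fixed Boundary That Violates the Beta Certificate

**Theorem 3.1 (Lower bound).** Let $s\ge5$, let $\beta,\delta\in(0,1/2]$, and let
$$
N\ge C\big(s^2+s\log(1/\beta)+\log(1/\delta)\big).
$$
There is a scheme with uniform observations on $(0,1]$ such that $K_n=n$ for $n<s$, condition (1) holds, and
$$
\mathbb P\{K_N=s,\ V_N>q_\beta\}\ge\beta\Big(1+\frac{c\,\delta^{4/s}}{\sqrt s}\Big).
$$

Both the conditional and the unconditional beta certificate therefore fail. The scheme rejects whole cells of equal length, which places its risk on a grid. A cell containing several observations would make the boundary too large. To compensate, the scheme skips other cells in a cyclic order, so that the total is again $s$.

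### 3.1 The Construction

Let $\xi_i$, $i\in\mathbb Z_r$, be positive integers. A *long tour* is a cycle $O\subseteq\mathbb Z_r$ of the map $i\mapsto i+\xi_i$ such that
$$
\sum_{i\in O}\xi_i=r\qquad\text{and}\qquad|O|>r/2.
$$

**Lemma 3.2 (Long tours).** There is at most one long tour. There is one if $\sum_{i\in\mathbb Z_r}(\xi_i-1)<r/2$.

*Proof.* Distinct cycles of a map are disjoint, which gives uniqueness.

Call a residue *skipped* if it equals $i+l$ for some $i$ and some $1\le l<\xi_i$. Under the stated condition, fewer than $r/2$ residues are skipped. Lift the map to the integers and start at an unskipped residue $j$. The walk cannot jump over an unskipped residue. It therefore visits all of them and lands on $j+r$. The residues visited form a long tour. ∎

Fix $a>0$, $0<g\le1/8$, and an integer $H\ge1$ with $sHa\le1/2$. Call $(0,g]$ the *guard*. In its complement choose $s$ disjoint intervals, called *tracks* and numbered $0,\dots,s-1$. Each track consists of $H$ consecutive half-open *cells* of length $a$.

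Given $T$, let $k$ be the number of points in the guard. Define $Q_0(T)$ as follows.

1. If $k>s/2$, then $Q_0(T)=(0,y]$, where $y$ is the $(\lfloor s/2\rfloor+1)$-th smallest data point.

2. If $k\le s/2$, put $r=s-k$ and index the first $r$ tracks by $\mathbb Z_r$. Let $P_i$ be the union of the cells of track $i$ up to and including its first occupied cell, and let $\xi_i$ be the number of points in that cell. If the track is empty, let $P_i$ be the whole track and put $\xi_i=1$. Let $O$ be the long tour if there is one, and let $O=\mathbb Z_r$ otherwise. Set
$$
Q_0(T)=(0,g]\cup\bigcup_{i\in O}P_i.
$$

**Lemma 3.3 (Stopping property).** The map $Q_0$ is a stopping set.

*Proof.* Let $T'$ agree with $T$ on $Q_0(T)$. In case 1, $T'$ also has more than $s/2$ points in the guard, and it has the same $y$.

In case 2, $T'$ has the same $r$, and the same $P_i$ and $\xi_i$ for $i\in O$. If $O$ is a long tour for $T$, it is a long tour for $T'$, and it is the only one by Lemma 3.2. If $T$ has no long tour, then all the $\xi_i$ agree, so $T'$ has none either. ∎

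The *cyclic scheme* is obtained from $Q_0$ by Lemma 2.2. The guard switches the tours off at large sample sizes, when the cells are crowded.

### 3.2 The Profile and the Risk Law

**Proposition 3.4 (Nearly constant profile).** For every $n\ge s$, the cyclic scheme satisfies
$$
\mathbb P\{K_n\ne s\}\le(12sa/g)^{s/4}.
$$

*Proof.* The observations are almost surely distinct. In case 1, and in case 2 with a long tour, $Q_0$ then contains at most $s$ points, so $K_n=s$. By Lemma 3.2, the event $K_n\ne s$ requires $k\le s/2$ and $\sum_i(\xi_i-1)\ge b$, where $b=\lceil r/2\rceil\ge s/4$.

Condition on the observations in the guard. Condition also on the index and position of the leftmost observation in each of the $r$ tracks, or on that track being empty. The remaining observations are independent and uniform on a set of length at least $3/8$. The sum $\sum_i(\xi_i-1)$ counts those that fall in the first occupied cells, whose total length is at most $ra$. Its conditional probability of reaching $b$ is at most
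$$
\min\Big\{1,\binom nb(3ra)^b\Big\}\le\min\{1,(6ena)^b\}\le(6ena)^{s/4}.
$$
Moreover, $\mathbb P\{k\le s/2\}\le2^{s/2}\,\mathbb E2^{-k}\le2^{s/2}e^{-ng/2}$. Hence
$$
\mathbb P\{K_n\ne s\}\le\big(24ea\,ne^{-2ng/s}\big)^{s/4}.
$$
Finally, $ne^{-2ng/s}\le s/(2eg)$. ∎

Let $\pi_{r,j}$ be the probability that $r$ balls, thrown independently and uniformly into $j$ boxes, occupy more than $r/2$ boxes.

**Proposition 3.5 (Atoms of the risk).** Let $N\ge s$, $0\le k\le s/2$, $r=s-k$, $1\le j\le H$, and $v=g+ja$. Let $E_{k,j}$ be the event that the guard contains $k$ points, a long tour $O$ exists, its tracks are all occupied, and $\bigcup_{i\in O}P_i$ consists of $j$ cells. On $E_{k,j}$ we have $K_N=s$ and $V_N=v$, and
$$
\mathbb P(E_{k,j})=a f(v)\binom{s-1}k\Big(\frac gv\Big)^k\Big(1-\frac gv\Big)^{s-1-k}\pi_{r,j}. \tag{7}
$$

*Proof.* On $E_{k,j}$, the set $Q_0$ has length $v$ and contains $k+r=s$ points, so no padding occurs.

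Fix $\ell>r/2$ and an $\ell$-element set $O\subseteq\mathbb Z_r$. It is a long tour exactly when each $\xi_i$, $i\in O$, is the cyclic gap from $i$ to the next element of $O$. There are $\binom{j-1}{\ell-1}$ ways to choose the numbers of cells in the sets $P_i$, and all are feasible because $j\le H$. Each choice has probability
$$
\frac{N!}{k!\,(N-s)!\,\prod_{i\in O}\xi_i!}\;g^ka^r(1-v)^{N-s}.
$$
These events are disjoint, since the long tour is unique.

A set $O$ with one marked element is the same as a residue together with a composition of $r$ into $\ell$ positive parts. Therefore
$$
\sum_{|O|=\ell}\frac{r!}{\prod_{i\in O}\xi_i!}=\frac r\ell\,\mathrm{Sur}(r,\ell),
$$
where $\mathrm{Sur}(r,\ell)$ counts the surjections from $[r]$ onto $[\ell]$. Also
$$
\sum_{\ell>r/2}\frac r\ell\binom{j-1}{\ell-1}\mathrm{Sur}(r,\ell)
=\frac rj\sum_{\ell>r/2}\binom j\ell\mathrm{Sur}(r,\ell)=rj^{r-1}\pi_{r,j}.
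$$
Consequently,
$$
\mathbb P(E_{k,j})=\frac{a\,N!}{k!\,(r-1)!\,(N-s)!}\,g^k(v-g)^{r-1}(1-v)^{N-s}\pi_{r,j},
$$
which is (7). ∎

Formula (7) replaces the beta integral by a Riemann sum. The endpoint term of that sum is the source of the violation.

### 3.3 Proof of the Lower Bound

*Proof of Theorem 3.1.* Put $q=q_\beta$, $h=c_0\delta^{4/s}$ and $a=h/N$, where $c_0\le1/384$ is a small absolute constant. Choose $g\in(q/8-a,q/8]$ with $q-g\in a\mathbb Z$, and let $H=\lfloor1/(2sa)\rfloor$. By (6), $q\ge s/(2N)$, so $g\ge s/(32N)\ge a$. Proposition 3.4 gives
$$
\mathbb P\{K_n\ne s\}\le(384h)^{s/4}\le\delta\qquad(n\ge s).
$$

The last grid point $v^*=g+Ha$ lies in $[1/(2s),1/2]$. The assumption on $N$ ensures that
$$
\overline F(v^*)\le\mathbb P\{\mathrm{Bin}(N,1/(2s))<s\}\le2^se^{-N/(4s)}\le\frac{\beta h}{200\sqrt s}. \tag{8}
$$
In particular $q<v^*$. Put $\Lambda=\{q,q+a,\dots,v^*\}$ and $\Sigma=\sum_{v\in\Lambda}af(v)$.

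*Step 1: the occupancy factor.* If $g+ja\in\Lambda$, then $j\ge7s/(16h)$. If at most $r/2$ boxes are occupied, then at least $\lceil r/2\rceil$ balls land in a box that was already occupied. Each does so with conditional probability at most $r/j$. Thus, for $s/2\le r\le s$,
$$
1-\pi_{r,j}\le2^r(r/j)^{r/2}\le\eta:=(10h)^{s/4}.
$$

*Step 2: the guard.* For $v>g$, let $w(v)=\mathbb P\{\mathrm{Bin}(s-1,g/v)>s/2\}$. This function is nonincreasing, and $w(q)\le1/4$ by Markov's inequality. When $k>s/2$, the cyclic scheme coincides with the order-statistic scheme. Adding this case to (7) gives
$$
\mathbb P\{K_N=s,\ V_N\ge q\}\ge(1-\eta)\sum_{v\in\Lambda}af(v)(1-w(v))+\int_q^1fw.
$$
Both $f$ and $fw$ are nonincreasing on $[q,1]$. Hence $\Sigma\le\beta+af(q)$ and $\sum_\Lambda afw\le af(q)/4+\int_q^1fw$. It follows that
$$
\mathbb P\{K_N=s,\ V_N\ge q\}\ge\Sigma-\tfrac14af(q)-\eta\big(\beta+af(q)\big). \tag{9}
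$$

*Step 3: the Riemann sum.* On $[q,1/2]$, inequality (6) and $N\ge4s$ give
$$
\frac{f''}{f}\ge(\log f)''=-\frac{s-1}{v^2}-\frac{N-s}{(1-v)^2}\ge-\frac{3N^2}s.
$$
For consecutive points $v,v+a$ of $\Lambda$, therefore,
$$
\frac a2\big(f(v)+f(v+a)\big)-\int_v^{v+a}f=\frac12\int_v^{v+a}(x-v)(v+a-x)f''(x)\,dx\ge-\frac{3h^2}{8s}\int_v^{v+a}f.
$$
Summing yields $\Sigma\ge\beta-\overline F(v^*)+af(q)/2-3h^2\beta/(8s)$. By (9),
$$
\mathbb P\{K_N=s,\ V_N\ge q\}\ge\beta+\Big(\frac14-\eta\Big)af(q)-\beta\Big(\eta+\frac{3h^2}{8s}\Big)-\overline F(v^*).
$$

Since $s/4-1\ge s/20$, we can choose $c_0$, independently of $s\ge5$, so that both $\eta$ and $3h^2/(8s)$ are at most $h/(200\sqrt s)$. By (5) and (6), $af(q)\ge\beta h/\sqrt{12s}$. Together with (8), this gives
$$
\mathbb P\{K_N=s,\ V_N\ge q_\beta\}\ge\beta(1+2\kappa),\qquad\kappa:=\frac h{100\sqrt s}.
$$
To obtain the strict event $V_N>q_\beta$, apply this construction with $\beta$ replaced by $\beta(1+\kappa)/(1+2\kappa)\in(\beta/2,\beta)$. ∎

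## 4 A Constraint on Complexity Profiles

In the cyclic scheme, the exceptional probability is controlled by a power of the cell length with exponent proportional to $s$. The following lemma is the reason that no scheme can do much better. From now on, $s\ge1$ and $d=2s+1$.

**Lemma 4.1 (Deletion bound).** Fix a data set and an index set $A$ with $|B(A)|\ne s$. At most $d$ indices $i\in A$ satisfy $|B(A\setminus\{i\})|=s$. For $d\le n\le|A|$, a uniformly chosen $n$-element subset of $A$ has boundary size different from $s$ with probability at least $\binom nd/\binom{|A|}d$.

*Proof.* Let $U$ be the set of such indices. By (P), $U\subseteq B(A)$.

Take distinct $i,j\in U$, and suppose that $j\notin B(A\setminus\{i\})$ and $i\notin B(A\setminus\{j\})$. By (E), the rule trained on $A\setminus\{i,j\}$ accepts both $z_i$ and $z_j$. Applying (E) to $A$ gives $i,j\notin B(A)$, a contradiction. So at least one of the two memberships holds for every pair in $U$. Counting them gives $\binom{|U|}2\le s|U|$, and hence $|U|\le d$.

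Now delete uniformly chosen elements one at a time. The boundary size stays different from $s$ with probability at least $\prod_{m=n+1}^{|A|}(1-d/m)=\binom nd/\binom{|A|}d$. ∎

**Theorem 4.2 (One sample size suffices).** For every scheme, the sequence $(1-p_n(s))/\binom nd$, $n\ge d$, is nonincreasing. If $K_N=s$ almost surely for one $N\ge2s+1$, then $K_n=s$ almost surely and $V_n\sim\mathrm{Beta}(s,n-s+1)$ for every $n\ge N$.

*Proof.* Take expectations in Lemma 4.1 and use exchangeability. If $p_N(s)=1$, it follows that $p_n(s)=1$ for all $n\ge N$. Then (4) gives the beta moments, which determine the law. ∎

**Proposition 4.3 (The threshold is optimal).** For every $s\ge1$ there is a scheme such that $K_n=s$ almost surely for $s\le n\le2s$, but $V_{2s}$ does not have law $\mathrm{Beta}(s,s+1)$.

*Proof.* Biró, Howard, Keller, Trotter and Young [12] proved that the nonempty subsets of $[d]$ can be partitioned into intervals $[X,Y]=\{Z:X\subseteq Z\subseteq Y\}$ with $|Y|\ge d/2$.

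Divide $(0,1]$ into $d$ equal tracks. If no track is empty, put $Q_0=(0,1]$. Otherwise, the set of empty tracks lies in one interval $[X,Y]$. Let $Q_0$ consist of the tracks in $X$ and, for each track outside $Y$, its initial segment up to and including its first data point. A data set that agrees on $Q_0$ selects the same interval, so $Q_0$ is a stopping set. Apply Lemma 2.2.

If $n\le2s$, some track is empty, and $Q_0$ almost surely contains $d-|Y|\le s$ points. If $n=d$, every track is occupied with positive probability, so $p_d(s)<1$. By (4) with $N=2s$ and $M=1$, the mean of $V_{2s}$ exceeds the beta mean. ∎

## 5 The Stability Rate

**Theorem 5.1 (Upper bound).** Let $s\ge1$, $N\ge2s+1$, $0<\delta\le1/2$, and $L=\log(1/\delta)$. If $p_n(s)\ge1-\delta$ for every $n\ge N$, then
$$
D_N\le\frac{C\,\delta^{1/(4s+50)}}{\sqrt{\min\{s,L\}}}.
$$
There is an absolute constant $C_0\ge1$ such that, when $L\ge C_0s$, the hypothesis is needed only at $n=N$.

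Appendix A contains the proof. For $L<C_0s$, it continues a Laplace transform analytically. For larger $L$, it uses Lemma 4.1 to show that a much larger pooled sample usually obeys the exact counting identities of a fixed-size scheme.

**Corollary 5.2 (Worst-case stability).** The bounds (2) and (3) hold.

*Proof.* Theorem 3.1 with $\beta=1/2$ gives $\Delta_s(\delta)\ge c\delta^{4/s}/\sqrt s$ for every $s\ge5$. Together with Theorem 5.1, this proves (3). Taking $s=\max\{5,\lceil L\rceil\}$ gives the lower bound in (2).

The upper bound in (2) is immediate when $L\le s$. When $L>s$, use $\delta^{1/(4s+50)}\le e^{-L/(54s)}\le C\sqrt{s/L}$. ∎

### 5.1 Ordered Schemes

Following [2], call a scheme *ordered* if the subcollections of each data set can be ranked so that, for $I\subseteq A$, the rank of $I$ is at most that of $A$, with equality exactly when $\Gamma(T_I)$ accepts all of $T_{A\setminus I}$. Scenario programs with a fixed preference order have this property. The next result shows that Theorem 3.1 has no analogue for them when $s$ is large.

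**Proposition 5.3 (Square-root stability).** If the scheme is ordered, $N\ge2s$, and $p_N(s)\ge1-\delta\ge1/2$, then $D_N\le5\sqrt\delta$.

*Proof.* We use the bases and violator sets $W(I)$ of Lemma A.2. Let $I\ne I'$ be bases, with the rank of $I$ at most that of $I'$. If $I'\cap W(I)=\emptyset$, then $I$, $I'$ and $I\cup I'$ all have the same rank. Both $I$ and $I'$ would then be the boundary of $I\cup I'$. Hence $I'\cap W(I)\ne\emptyset$.

The skew set-pair inequality [14] states that a sequence of pairs $(X_i,Y_i)$ with $|X_i|\le t$, $|Y_i|\le s$, $X_i\cap Y_i=\emptyset$, and $X_i\cap Y_j\ne\emptyset$ for $i<j$ has length at most $\binom{t+s}s$. So at most $\binom{t+s}s$ bases of size $s$ have at most $t$ violators.

Let $m$ be the subprobability law of $V_s$ on $\{K_s=s\}$. Taking expectations in a sample of size $M$ gives
$$
\binom Ms\int\mathbb P\{\mathrm{Bin}(M-s,v)\le t\}\,dm(v)\le\binom{t+s}s.
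$$
Put $t=\lfloor uM\rfloor$ and let $M\to\infty$. This gives $m([0,u))\le u^s$ for every $u$, and therefore $\phi(u):=u^s-m([0,u])\ge0$.

Let $b(v)=\binom Ns(1-v)^{N-s}$. By (10) in the appendix and integration by parts,
$$
E(u):=1-\overline F(u)-\mathbb P\{K_N=s,\ V_N\le u\}=b(u)\phi(u)+\int_0^u(-b')\phi.
$$
At $u=1$ we obtain $\int_0^1(-b')\phi\le\delta$. Since $-b'\ge(N-s)b$, it follows that $E\ge0$ and $\int_0^1(E-\delta)_+\le\delta/(N-s)$.

The function $E$ starts at zero and increases at rate at most $\|f\|_\infty$. Hence the last integral is at least $(E(u)-\delta)_+^2/(2\|f\|_\infty)$ for every $u$. By (5), $E\le\delta+\sqrt{12\delta}$. Conditioning on $K_N=s$ adds at most $\delta$, and $2\delta+\sqrt{12\delta}\le5\sqrt\delta$. ∎

### 5.2 Moment Admissibility Gives No Hölder Bound

Call an array $p_n(k)$ *moment-admissible* if its rows sum to one and
$$
p_n(k)=\binom nk\int(1-v)^{n-k}\,dm_k(v),\qquad n\ge k,
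$$
for finite positive measures $m_k$ on $[0,1]$. These are the normalization and Hausdorff constraints of [1, Section 6.1]. Such an array defines a conditional risk law through (4), and hence a distance $D_N$.

**Proposition 5.4 (Admissible arrays).** Fix $s\ge1$, $N\ge2s+1$ and $j\ge1$. There is $\gamma>0$ such that, for all sufficiently small $\delta$, some moment-admissible array satisfies (1) and has $D_N\ge\gamma\delta^{1/(j+1)}$.

*Proof.* For the order-statistic scheme, $dm_s=sv^{s-1}dv$ and $m_k=0$ for $k>s$. Take a nonzero smooth function $\psi\ge0$ with compact support in $(0,1)$. For $h\le1/4$, put $\psi_h(v)=h^j\psi((v-1/2)/h)$. Change only two measures, setting
$$
dm_s=\big(sv^{s-1}-\psi_h^{(j)}\big)dv,\qquad dm_{s+j}=\frac{(s+j)!}{s!}\,\psi_h\,dv.
$$
Both are positive if $\psi$ is first multiplied by a small constant independent of $h$. Integrating by parts $j$ times shows that the two changes cancel in every row sum.

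Since $\psi_h$ is supported in $[1/2,3/4]$, we have $1-p_n(s)=O(h^{j+1})$ uniformly in $n\ge s$. At $u=1/2+hx$, the conditional distribution function changes by
$$
-h\binom Ns2^{s-N}\psi^{(j-1)}(x)+O(h^2).
$$
Choose $x$ with $\psi^{(j-1)}(x)\ne0$, and take $h$ to be a small multiple of $\delta^{1/(j+1)}$. ∎

By Theorem 5.1, these arrays are not profiles of any scheme when $j\ge4s+50$ and $\delta$ is small.

## 6 The Cost of Simulated Certificates

Fix $s$, $N$ and $\beta\in(0,1/2]$. A *profile certifier* makes $R\ge1$ queries. Each query names a sample size $n$ and receives the boundary size of a new independent sample of that size. The queries may be adaptive and randomized, and the sample sizes are unrestricted.

The certifier returns a number $\widehat q$. It is *valid* if, for every scheme and sampling law with $p_N(s)>0$, the inequality
$$
\mathbb P\{V_N>\widehat q\mid K_N=s\}\le\beta
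$$
holds with probability at least $3/4$ over the simulation. Its *waste* is the unused error budget $\beta-\overline F(\widehat q)$ when it is run on the order-statistic scheme.

**Corollary 6.1 (Simulation cost).**

1. If $s\ge5$ and $N\ge C(s^2+s\log(1/\beta)+\log R)$, then every valid certifier has waste at least $c\beta R^{-4/s}/\sqrt s$ with probability at least $1/2$.
2. If $s\ge1$, $N\ge2s+1$ and $R\ge2e^{C_0s}$, then some valid certifier has waste at most $CR^{-1/(4s+50)}/\sqrt s$.

*Proof.* For the first claim, put $\delta=1/(4R)$ and $\kappa=c\delta^{4/s}/\sqrt s\le1$, with the constant of Theorem 3.1. Apply that theorem at level $\beta'=\beta/(1+\kappa/2)$. The resulting scheme has conditional tail greater than $\beta$ at $q_{\beta'}$. On this scheme, a valid certifier returns $\widehat q>q_{\beta'}$ with probability at least $3/4$.

With probability at least $1-R\delta=3/4$, every answer equals $\min\{n,s\}$, as it does for the order-statistic scheme. On the latter scheme, therefore, $\widehat q>q_{\beta'}$ with probability at least $1/2$. The waste is then at least $\beta-\beta'\ge\beta\kappa/3$.

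For the second claim, put $\delta=2/R$ and let $\Delta$ be the bound of Theorem 5.1. Make every query at size $N$. If all answers equal $s$ and $\Delta<\beta$, return $q_{\beta-\Delta}$. Otherwise return $1$. The output is always correct when $p_N(s)\ge1-\delta$. In the remaining case, it differs from $1$ with probability at most $e^{-2}$. The waste is at most $\Delta$. ∎

Taking $s$ of order $\log R$ in the first claim shows that a waste below $\eta\beta$, for small $\eta$ and uniformly in $s$ and $N$, requires $R\ge\exp(c/\eta^2)$ simulations. This restriction applies to certifiers that see only independent boundary sizes. It does not apply when the simulator is also used to test the trained decisions directly.

## 7 Conclusions

The complexity profile determines the risk law exactly, but only with a logarithmic modulus of continuity when the boundary size is unrestricted. This loss occurs next to the constant profile, and it is attained by actual schemes. For fixed $s$, the boundary axioms restore a power rate with exponent of order $1/s$, which moment admissibility alone cannot give. For ordered schemes, the exponent $1/2$ holds in every dimension.

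Two quantitative questions are left open: the exact Hölder exponent for each $s$, and the order of $\Delta_s(\delta)$ for a prescribed $s$ much larger than $\log(1/\delta)$.

## Appendix A: Proof of the Upper Bound

Let $\nu$ be the subprobability law of $V_N$ on $\{K_N=s\}$, and let $\nu_0$ be the beta law. Put
$$
X(v)=\frac{Nv-s}{\sqrt s},\qquad G(z)=\int e^{zX}\,d(\nu-\nu_0).
$$
The function $G$ is entire.

### A.1 Exponential Moments and Smoothing

Let $m$ be the subprobability law of $V_s$ on $\{K_s=s\}$. Applying (4) at sizes $s$ and $N$, and comparing moments, gives
$$
p_n(s)=\binom ns\int(1-v)^{n-s}\,dm,\qquad d\nu=\binom Ns(1-v)^{N-s}\,dm. \tag{10}
$$
Averaging the first identity over a Poisson sample size of mean $\lambda>0$ gives $\int e^{-\lambda v}dm\le s!/\lambda^s$.

The function $(1-v)^{N-s}e^{Nv}$ is maximal at $v=s/N$, and the sequence $n!\,e^n/n^{n+1/2}$ is decreasing. Therefore
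$$
\binom Ns(1-v)^{N-s}\le\sqrt{\frac N{N-s}}\;\frac{N^s}{s!}e^{-Nv}\le\sqrt2\,\frac{N^s}{s!}e^{-Nv}.
$$
It follows that
$$
\int e^{\theta v}\,d\nu\le\sqrt2\,(1-\theta/N)^{-s},\qquad\theta<N. \tag{11}
$$
Since $-u-\log(1-u)\le u^2$ for $|u|\le1/2$, we obtain
$$
\int e^{xX}\,d\nu\le\sqrt2\,e^{x^2},\qquad|x|\le\sqrt s/2. \tag{12}
$$
Both bounds also hold for $\nu_0$, which is the risk law of a scheme.

**Lemma A.1 (Smoothing).** If $p_N(s)\ge1/2$ and $|G(iy)|\le\epsilon$ for $|y|\le Y$, then $D_N\le C(\sqrt{\epsilon Y}+1/Y)$.

*Proof.* Let $\varphi$ and $\varphi_0$ be the characteristic functions of $X$ under $\nu/p_N(s)$ and $\nu_0$. Since $1-p_N(s)=|G(0)|\le\epsilon$, we have $|\varphi-\varphi_0|\le2\epsilon$ on $[-Y,Y]$. By (12), $|X|$ has bounded mean under both laws, so $|\varphi(y)-\varphi_0(y)|\le C|y|$. Combining the two bounds gives $|\varphi(y)-\varphi_0(y)|\le C\sqrt{\epsilon|y|}$.

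By (5), the density of $X$ under $\nu_0$ is at most $3$. Esseen's inequality [15, Section XVI.3] now gives
$$
D_N\le\frac1\pi\int_{-Y}^Y\frac{|\varphi(y)-\varphi_0(y)|}{|y|}\,dy+\frac{72}{\pi Y},
$$
which proves the claim. ∎

### A.2 The Logarithmic Range

Assume that $p_n(s)\ge1-\delta$ for all $n\ge N$. By (4), for every integer $M\ge0$,
$$
\Big|\int(1-v)^M\,d(\nu-\nu_0)\Big|\le\delta\int(1-v)^M\,d\nu_0.
$$
Averaging over a Poisson variable $M$ gives the same inequality with $e^{-\theta v}$, $\theta\ge0$, in place of $(1-v)^M$.

Let $0<r\le\sqrt s/2$. By (12), $|G|\le3e^{r^2}$ on the disk $|z|\le r$, and $|G|\le3\delta e^{r^2}$ on the segment $[-r,0]$. In the disk with this segment removed, the harmonic measure of the segment is at least an absolute constant $c_1>0$ at all points with $|z|\le r/2$. This follows from compactness and scaling. The maximum principle for the subharmonic function $\log|G|$ then gives
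$$
|G(z)|\le3e^{r^2}\delta^{c_1},\qquad|z|\le r/2.
$$

Choose $r^2=\min\{s/4,c_1L/2\}$. Lemma A.1, with $Y=r/2$ and $\epsilon=3\delta^{c_1/2}$, yields
$$
D_N\le\frac C{\sqrt{\min\{s,L\}}}.
$$
For any fixed $C_0$, this proves Theorem 5.1 when $L<C_0s$, because then $\delta^{1/(4s+50)}\ge e^{-C_0/4}$.

### A.3 Counting in a Pooled Sample

Fix a data set of size $M$. Call $I\subseteq[M]$ a *basis* if $B(I)=I$. For $A\subseteq[M]$, define its set of *violators* by $W(A)=\{j\notin A:z_j\notin\Gamma(T_A)\}$.

**Lemma A.2 (Partition by bases).** We have $B(A)=I$ if and only if $I$ is a basis and $I\subseteq A\subseteq[M]\setminus W(I)$. In that case $W(A)=W(I)$.

*Proof.* If $B(A)=I$, then (P) shows that $I$ is a basis, and (E) gives $A\cap W(I)=\emptyset$. Conversely, the stated conditions give $B(A)\subseteq I$ by (E), and then $B(A)=B(I)=I$ by (P).

For $j\notin A$, conditions (E) and (P) show that $j\notin W(A)$ exactly when $B(A\cup\{j\})=I$. By the first part, this is equivalent to $j\notin W(I)$. ∎

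Given $S_N$, draw $M-N$ new observations and let $J$ be the number that are rejected.

**Lemma A.3 (Pooled comparison).** Suppose that $N\ge d$, $M\ge4N$ and $p_N(s)\ge1-\delta$. The total variation distance between the law of $(K_N,J)$ and its law under the order-statistic scheme is at most
$$
(3e)^s\big[\delta\,(eM/N)^d\big]^{1/8}.
$$

*Proof.* By exchangeability, we may draw all $M$ observations first and then choose the training set $A$ uniformly among the $N$-element subsets. Condition on the $M$ observations. Let $t$ be the least number of violators of a basis whose size is not $s$. It exists because the empty set is a basis.

Apply Lemma A.2 to a random subset that omits each index independently with probability $y$. This gives the polynomial identity
$$
\sum_{I\text{ a basis}}(1-y)^{|I|}y^{|W(I)|}=1.
$$
Reduce it modulo $y^t$ and divide by $(1-y)^s$. For each $j<t$, we find that exactly $\binom{j+s-1}{s-1}$ bases have $j$ violators. Thus, for $j<t$, the conditional probability of $(K_N,J)=(s,j)$ is
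$$
b_j=\binom{j+s-1}{s-1}\binom{M-s-j}{N-s}\Big/\binom MN.
$$
This is the probability that the $s$-th smallest element of $A$ equals $s+j$. Hence $(b_j)$ is the law of $J$ under the order-statistic scheme. The conditional total variation distance is at most $\zeta:=\sum_{j\ge t}b_j$.

Put $u=M-t$. If $u<N$, then $\zeta=0$, so assume $u\ge N$. We have $\zeta\le\mathbb P\{|A\cap[t]|\le s\}$. On this event, a uniformly chosen $\lceil N/2\rceil$-element subset of $A$ avoids $[t]$ with probability at least
$$
\binom{\lfloor N/2\rfloor}s\Big/\binom Ns\ge(3e)^{-s}.
$$
Its overall probability of avoiding $[t]$ is at most $(u/M)^{N/2}$. Therefore
$$
\zeta\le(3e)^s(u/M)^{N/2}. \tag{13}
$$

Let $x$ be the conditional probability that $K_N\ne s$, and let $I$ be a basis that attains $t$. The set $[M]\setminus W(I)$ has $u$ elements and boundary $I$. By Lemma 4.1,
$$
x\ge\frac{\binom uN}{\binom MN}\cdot\frac{\binom Nd}{\binom ud}\ge\frac{\binom uN}{\binom MN}\Big(\frac N{eM}\Big)^d. \tag{14}
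$$

The ratio $\binom uN/\binom MN$ is at least $(u/M)^{4N}$. Indeed, if $u\le M/2$, it is at least $(u/(eM))^N\ge(u/M)^{3N}$. If $u>M/2$, then $u-N\ge M/4$, and the reciprocal of the ratio satisfies
$$
\prod_{i=0}^{N-1}\Big(1+\frac t{u-i}\Big)\le e^{4Nt/M}\le(M/u)^{4N}.
$$
Combining (13) and (14) gives $\zeta\le(3e)^s[x(eM/N)^d]^{1/8}$. Since $\mathbb Ex\le\delta$, Jensen's inequality completes the proof. ∎

### A.4 The Power Range

Assume now only that $p_N(s)\ge1-\delta$. Let the number of new observations be Poisson with mean $\lambda=\rho N$, where $\rho\ge6$. Then $4N\le M\le3\rho N$ except with probability at most $2e^{-c_2\rho N}$, for an absolute constant $c_2>0$. By Lemma A.3, the two laws of $(K_N,J)$ are at total variation distance at most
$$
\tau=(3e)^s\big[\delta(3e\rho)^d\big]^{1/8}+2e^{-c_2\rho N}.
$$

Put $\alpha_j=\mathbb P\{K_N=s,J=j\}$, and let $\alpha_j^0$ be its value for the order-statistic scheme. Given $S_N$, the variable $J$ is Poisson with mean $\lambda V_N$. Hence, for every complex $z$,
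$$
\sum_j\alpha_jz^j=\int e^{\lambda(z-1)v}\,d\nu,
$$
and the same identity relates $\alpha^0_j$ to $\nu_0$. Take $z=1+i\omega/\lambda$. The Cauchy–Schwarz inequality gives
$$
\Big|\int e^{i\omega v}\,d(\nu-\nu_0)\Big|^2
\le\sum_j|\alpha_j-\alpha_j^0|\;\sum_j(\alpha_j+\alpha_j^0)|z|^{2j}
\le2\tau\int e^{\omega^2v/\lambda}\,d(\nu+\nu_0).
$$
If $\omega^2/\lambda\le N/2$, then (11) bounds the right side by $6\cdot2^s\tau$. With $\omega=yN/\sqrt s$, this says
$$
|G(iy)|\le\sqrt{6\cdot2^s\tau}\qquad\text{for }|y|\le Y:=\sqrt{\rho s/2}. \tag{15}
$$

Choose $\rho=\delta^{-1/(2s+25)}/C_1$. The first term of $\tau$ contributes at most
$$
C^s\big(\delta\rho^{2s+25}\big)^{1/8}\le\big(C\,C_1^{-1/4}\big)^s
$$
to $2^s\tau(\rho s)^3$. Fix $C_1$ large enough that this is at most $1$.

Next fix $C_0$ so that $L\ge C_0s$ implies $\rho\ge\max\{6,1/c_2\}$. Since $N\ge2s$, the second term of $\tau$ then contributes at most $2(\rho s)^3e^{-c_2\rho s}\le C$.

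The right side of (15) is consequently at most $CY^{-3}$. Lemma A.1 gives
$$
D_N\le\frac CY\le\frac{C\,\delta^{1/(4s+50)}}{\sqrt s},
$$
which completes the proof of Theorem 5.1. ∎
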